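# Learning Conjunctive Concepts from a Common Payoff Takes Time Quadratic in the Size of the Training Set

Claude

*Autonomous unpublished manuscript*

*Abstract*—A team of learning automata proposes conjunctive concepts and hears only whether each proposal agrees with the teacher on a hidden example, selected from a training set of size $m$. We ask how the number of plays needed for distribution-free learning depends on $m$. A stochastic algorithm is presented that attains error $\varepsilon$ in $m^2\,\mathrm{poly}(n,1/\varepsilon)$ plays, where $n$ is the number of attribute values, at any fixed noise rate below 50%. With a small training set it runs in polynomial time, which is impossible with fresh examples. It is proved that no strategy can lower the exponent 2. For $N$ Boolean attributes and $\varepsilon=1/N$, the optimal number of plays is $m^{2+o(1)}$ throughout the range $N^{\omega(1)}\le m\le N^{o(\log N)}$. In this game, therefore, more data makes learning slower.

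## I. INTRODUCTION

Sastry, Rajaraman, and Ranjan [1] pose the learning of conjunctive concepts as a game with common payoff. One automaton is assigned to each value of each attribute, and their joint action names a concept. This concept classifies an example, and all automata receive one bit saying whether the teacher agreed. Neither the example nor its label enters their updates. The analysis in [1], extended in [2], describes the modes of the reward matrix but does not bound the number of plays.

In the simulations of [1], the example for each play is selected at random from a fixed training set. The authors report that the running time of their algorithm is insensitive to the size of this set. That observation suggests the question studied here: *how does the number of plays that the game requires depend on the size of the training set?*

One might expect a larger training set to do no harm, since it represents the domain better and a play costs the same. We show that, in the worst case over distributions, the cost grows as the square of its size over a long range. A small training set can be read, example by example, through the payoffs. A large one conceals its examples, and for suitable distributions there is no substantially cheaper way to learn.

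Section II defines the problem, and Sections III and IV give the upper and lower bounds. Earlier work is discussed in Section V.

## II. CONCEPT LEARNING FROM A COMMON PAYOFF

There are $N$ attributes with finite value sets $V_1,\dots,V_N$. Let $X=V_1\times\dots\times V_N$ and $n=\sum_i|V_i|$. A classifier is a function $X\to\{-1,1\}$.

*Definition 1:* A conjunctive concept is a set $A=A_1\times\dots\times A_N$ with $A_i\subseteq V_i$. It classifies its members as positive and all other objects as negative. If some $A_i$ is empty, it is the null concept $\emptyset$.

### A. Problem Definition

The learning problem consists of the following.

1) There is an unknown correct concept $A^*$, which is conjunctive, and an unknown distribution $P$ on $X$. Write $y(x)=1$ on $A^*$ and $y(x)=-1$ elsewhere.

2) A training set, that is, a list of $m$ independent objects from $P$, is drawn once and is hidden from the learner.

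3) In each play the learner names a conjunctive concept. An entry of the list is selected uniformly at random, and the teacher labels it, erring with probability $\sigma<1/2$. Selections and errors are independent from play to play.

4) The learner observes only the payoff $\beta$, which is 1 if its concept agrees with the teacher and 0 otherwise.

We write $\kappa=1-2\sigma$. The case $m=\infty$ means that each play uses a fresh object from $P$. The *error* of a classifier is its probability of disagreeing with $y$ under $P$. Its *training error* is the same probability under the empirical distribution $\hat P$ of the list.

*Definition 2:* A strategy is any randomized rule that chooses each play, and a final answer, from the earlier payoffs. It may depend on $m$, $\sigma$ and $\varepsilon$. Let $T(m,\varepsilon)$ be the least number of plays with which some strategy, for all $A^*$ and $P$, returns a concept of error at most $\varepsilon$ with probability at least $2/3$.

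*Remark 1:* Every team of automata is a strategy. Conversely, players with memory and a shared random seed can execute any strategy without communicating, because they all hear the same payoffs.

## III. A STOCHASTIC ALGORITHM FOR LEARNING FROM THE REWARD MATRIX

In this section the examples come from any distribution $Q$ whose nonzero probabilities are at least $1/m$, such as $Q=\hat P$. The teacher may be biased: its error probability on $x$ can be any unknown $\sigma(x)\le\sigma$.

### A. The Reward Matrix

The reward matrix has entries $d_A=E[\beta\mid A\text{ is played}]$. Put
$$w(x)=Q(x)\,y(x)\,(1-2\sigma(x)),\qquad s(A)=\sum_{x\in A}w(x),\qquad u(U)=\sum_{x\in U}|w(x)|.$$
Then
$$s(A)=d_A-d_\emptyset,\qquad \kappa\,Q(U)\le u(U)\le Q(U). \tag{1}$$

To locate examples we would like to know $u$. The matrix gives only $s$, in which positive and negative examples cancel. For a conjunctive concept $B$, define
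$$g(B)=|s(B)|+2\sum_{i=1}^N\sum_{v\in V_i}\big|s(B\cap\{x_i=v\})\big|. \tag{2}$$
All the sets in (2) are conjunctive concepts, so $g(B)$ is determined by $d_\emptyset$ and $n+1$ further entries.

*Lemma 1:* $u(B)\le g(B)\le(2N+1)\,u(B)$.

*Proof:* For each $i$ the slices $B\cap\{x_i=v\}$ partition $B$, which gives the upper bound. A slice with $v\notin A_i^*$ contains only negative objects, so $|s|=u$ on it. These slices cover $B\setminus A^*$. The lower bound follows from $u(B)=s(B)+2u(B\setminus A^*)$. ∎

### B. Algorithm for Concept Learning

Suppose that we can read a table $\tilde d$ satisfying, for all $A$,
$$|\tilde d_A-d_A|\le\xi=\frac{\kappa}{8(2n+1)m}. \tag{3}$$
Let $\tilde s$ and $\tilde g$ be computed from this table by (1) and (2).

Consider the tree whose nodes at depth $j$ are the concepts $\{x_1=v_1,\dots,x_j=v_j\}$. Its root is $X$ and its leaves are single objects. Retain a node $B$ below the root only if $\tilde g(B)>\kappa/(2m)$, and give the edge to its parent the weight $\tilde g(B)$.

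Start at the root with $A_1=\dots=A_N=\emptyset$, and repeat the following $\lceil200nN^3/(\kappa\varepsilon)\rceil$ times.

1) Move to a retained neighbor, parent or child, with probability proportional to the weight of the connecting edge.

2) If the new node is a leaf $x\notin A$ with $\tilde s(\{x\})>0$, add $x_i$ to $A_i$ for every $i$ and return to the root.

The answer is $A$. Weights are computed only when the walk needs them.

### C. Analysis of the Algorithm

We use two standard facts about a random walk on a finite connected graph whose edge weights $c_e$ have sum $C$. The expected time to reach a set $U$ from a given node is at most $2CR$, where $R$ is the effective resistance between them [3]. Also, $R\le\sum_e F_e^2/c_e$ for every unit flow $F$ from the node to $U$ (Thomson's principle [4]).

*Theorem 1:* Under (3), the algorithm reads $O(n^3N^3/(\kappa\varepsilon))$ entries. With probability at least $19/20$, its answer has error at most $\varepsilon$ under $Q$.

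*Proof:* Each step reads $O(n^2)$ entries. By (3), $|\tilde g-g|\le\kappa/(4m)$. If $u(B)=0$ then $g(B)=0$, and otherwise $g(B)\ge u(B)\ge\kappa/m$. Hence the retained nodes are exactly those with $u(B)>0$. They form a subtree, on which Lemma 1 gives
$$\tfrac34\,u(B)\le\tilde g(B)\le\tfrac54(2N+1)\,u(B). \tag{4}$$
At a retained leaf, $\tilde s(\{x\})$ has the sign of $y(x)$. Thus $A\subseteq A^*$ at all times, and the error never increases. Each update adds an attribute value, so there are at most $n$ updates.

Suppose that the walk is at the root and that $A$ has error greater than $\varepsilon$. Let $U$ be the set of retained leaves in $A^*\setminus A$. By (1), $u(U)\ge\kappa\varepsilon$. Send the amount $u(U\cap B)/u(U)$ down the edge above each node $B$. This is a unit flow from the root to $U$. Since the nodes at each depth are disjoint, (4) gives
$$R\le\frac43\sum_{B\ne X}\frac{u(U\cap B)}{u(U)^2}=\frac{4N}{3u(U)},\qquad C\le\frac54N(2N+1).$$
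The next update therefore occurs within $10N^3/(\kappa\varepsilon)$ steps in expectation. The expected time until the error is at most $\varepsilon$ is at most $n$ times this. Markov's inequality completes the proof. ∎

*Remark 2:* The number of entries read does not depend on $m$. With exact entries, one retains the nodes with $g(B)>0$, and the proof applies to every distribution. Thus the reward matrix of [1] can always be maximized to within $\varepsilon$ by inspecting polynomially many of its $2^n$ entries, whatever its other modes.

*Theorem 2:* If $m\ge8(n+3)/\varepsilon$, then
$$T(m,\varepsilon)=O\!\left(m^2\cdot\frac{n^5N^3}{\kappa^3\varepsilon}\log\frac{2n}{\kappa\varepsilon}\right).$$
The strategy runs in time polynomial in $m,n,1/\kappa,1/\varepsilon$, and it tolerates a biased teacher.

*Proof:* Run the algorithm with $Q=\hat P$ and accuracy $\varepsilon/2$. Let $M$ bound the number of entries it reads. When an entry is first needed, estimate it from $O(\xi^{-2}\log M)$ plays and store the result. By Hoeffding's inequality, the estimate violates (3) with probability at most $1/(20M)$.

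For the analysis, draw the estimates of all entries in advance, and form a second table by replacing each inaccurate estimate by its true value. Theorem 1 applies to the second table. The two runs coincide unless an inaccurate entry is read, which has probability at most $1/20$. So the answer has training error at most $\varepsilon/2$ with probability at least $9/10$.

By Chernoff's bound, the probability that some concept of error above $\varepsilon$ has training error at most $\varepsilon/2$ is at most $2^ne^{-m\varepsilon/8}<1/20$. ∎

Taking $m=\lceil8(n+3)/\varepsilon\rceil$ gives polynomial-time learning under every distribution.

## IV. A LOWER BOUND FOR ALL STRATEGIES

We return to the unbiased teacher and take $X=\{0,1\}^N$. In this section a strategy may play and return arbitrary classifiers, and its computation is unrestricted.

*Theorem 3:* Fix $0<\sigma<1/2$. There is $m_0(\sigma)$ for which the following holds. Let $m\ge m_0$, $r\ge8$ and $k\ge1$ be integers with $\binom Nk\ge m^{7r}$, and put
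$$\gamma=\frac{\sigma}{800\,r^3\,3^k}.$$
Suppose that, for all $A^*$ and $P$, a strategy returns with probability at least $1/2$ a classifier having error at most $\gamma^2/20$ or training error at most $\gamma$. Then its number of plays is at least
$$\frac{\sigma\,m^{2-6/r}}{64\,r^4}-\frac{33\ln m}{(\kappa\gamma)^2}. \tag{5}$$

*Proof:* See the Appendix.

*Corollary 1:* Fix $0<\sigma<1/2$.

1) For all $a>0$ and $0<\delta<1$ there are constants $\varepsilon>0$ and $m_1$ such that, for all large $N$ and all $m_1\le m\le\infty$,
$$T(m,\varepsilon)\ge\min(m,N^a)^{2-\delta}.$$

2) There are constants $c,C>0$ such that, for all large $N$ and all $m=N^a$ with $1\le a\le c\ln N$,
$$T(m,1/N)\ge c\,e^{-Ca^2}\,\frac{m^2}{\ln^4N}.$$

3) If $\log m/\log N\to\infty$ and $\log m=o(\log^2N)$, then $T(m,1/N)=m^{2+o(1)}$.

*Proof:* For 1), take $r=\lceil12/\delta\rceil$, $k=\lceil35ar\rceil+1$ and $\varepsilon=\gamma^2/20$. For $m_1\le m\le N^{5a}$, Theorem 3 applies and (5) exceeds $m^{2-\delta}$.

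Now let $m>m'=\lfloor N^{5a}\rfloor$, and suppose that $t\le N^{2a}$ plays suffice. With a list of either size, the probability that some position is selected twice is at most $t^2/m'=o(1)$. If none is, the examples presented are independent draws from $P$. The same strategy therefore succeeds with probability $2/3-o(1)$ on a list of size $m'$, contrary to Theorem 3.

For 2), take $k=\lfloor\frac13\log_3N\rfloor$ and $r=\lfloor k/(8a)\rfloor$. For small $c$ we have $r\ge8$. For large $N$ we have $\binom Nk\ge N^{7k/8}\ge m^{7r}$ and $\gamma^2/20\ge1/N$. The first term of (5) is at least $N^{5/4-o(1)}$, and the second is at most $N^{2/3+o(1)}$. Finally, $m^{6/r}=e^{O(a^2)}$ and $r\le\ln N$.

Part 3) follows from 2) and Theorem 2. ∎

*Corollary 2:* Parts 1) and 3) of Corollary 1 also hold for $\sigma=0$.

*Proof:* We simulate a noise-free teacher using one with $\sigma=1/4$. Let $p$ be the training accuracy of the classifier $\phi$ about to be played. From $O(\gamma^{-2}\ln m)$ noisy plays with average payoff $\bar\beta$, form the unbiased estimate $\hat p=2\bar\beta-1/2$. It is within $\gamma/4$ of $p$ except with probability $m^{-3}$.

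If $\hat p\ge1-3\gamma/4$ or $\hat p\le3\gamma/4$, stop and return $\phi$ or $-\phi$, respectively. When the estimate is accurate, this answer has training error at most $\gamma$.

Otherwise an accurate estimate implies $p\in[\gamma/2,1-\gamma/2]$. Form a second, independent estimate, clip it to $[0,1]$, and report payoff 1 with that probability. Clipping changes its mean by at most $m^{-3}$.

Over at most $m^2$ simulated plays, the success probability falls by $O(1/m)$. Thus (5), taken at $\sigma=1/4$ and divided by $O(\gamma^{-2}\ln m)$, is a lower bound for noise-free strategies with success probability at least $0.6$. This loss does not affect the proofs of 1) and 3). ∎

## V. DISCUSSION

With fresh examples, a payoff is a one-bit sample of a correlational statistical query [5]. Such queries give weak learning of conjunctions. Feldman [6] proved that attaining error $\varepsilon$ under all distributions has superpolynomial cost whenever $\varepsilon\to0$. The case $m=\infty$ of Corollary 1 is thus essentially his result, and our hard distributions use his idea of hiding the low-order Fourier coefficients of a conjunction.

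His bound concerns answers that are close to population values. A training set perturbs those values by about $m^{-1/2}$, which can be detected in about $m$ plays. Theorem 3 shows that these perturbations remain useless for almost $m^2$ plays. Theorem 2 shows that they then suffice for learning.

Benefits from reusing data are known in other settings. Dandi *et al.* [7] show that repeated batches let gradient descent evade correlational query bounds for certain targets on Gaussian inputs. The closest result to ours is that of Abbe *et al.* [8]. They extract examples from a sample by general statistical queries of precision about $1/m$, and show that precision sufficiently coarser than $m^{-1/2}$ gives nothing beyond population queries. They leave the intermediate range open.

The queries in [8] can count the examples in a set, whereas the present game reveals only signed sums. For learning conjunctions from signed sums, our results place the threshold at the $1/m$ end. A query of precision $m^{-1+\delta}$ can be answered with $O(m^{2-2\delta}\log m)$ plays. Hence, in the range of Corollary 1, part 3), even $m^\delta$ such queries are insufficient.

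The algorithm combines Valiant's elimination rule [9] with the backtracking walk of Sinclair and Jerrum [10], who showed that counting within a polynomial factor permits sampling. Lemma 1 supplies the counts. It is the usual weak-learning inequality for conjunctions, applied inside every node of the tree.

The lower bound uses Lindeberg's replacement method and moment matching in the manner of [11] and [12]. Interpolation at the squares is familiar from the dual polynomial for OR [13]. The simulation in Corollary 2 is an approximate Bernoulli factory [14].

Our algorithm is not the reward-inaction scheme of [1], and its polynomial factor has not been optimized. The lower bound is a worst-case statement for small $\varepsilon$ and many attributes, so it does not conflict with the four-attribute experiments of [1]. It does show that no distribution-free method for this game has a polynomial bound on its plays that is independent of $m$.

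## VI. CONCLUSION

We have shown that the optimal number of plays in the concept learning game grows quadratically with the size of the training set, up to polynomial factors in the other parameters, for sizes up to $N^{o(\log N)}$. A teacher who keeps only $O(n/\varepsilon)$ examples makes polynomial-time learning possible, while one who supplies unlimited fresh examples does not.

Two questions remain. One is the cost when wrong labels are stored in the training set instead of being drawn at each play. The other is whether the lower bound holds for a single constant $\varepsilon$ at all polynomial sizes $m$.

## APPENDIX

This appendix proves Theorem 3. We use the following notation.

- $\Pi_\lambda$ is a Poisson variable with mean $\lambda$.
- $\lambda_j=4j^2$ for $0\le j<r$.
- $L=4r^2$, $\eta=1/(6r)$ and $K=\lfloor\sigma m/(4L)\rfloor$.
- $t=\lfloor\sigma m^{2-6/r}/(64r^4)\rfloor$ and $q=\lceil16\ln m/(\kappa\gamma)^2\rceil$.
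- $\nu$ is the product distribution on $X$ with $\nu(x_i=1)=1/3$, and $\langle\cdot,\cdot\rangle$ is its inner product.
- For a $k$-set $S$ of attributes, $I_S(x)=\prod_{i\in S}x_i$ and $\theta_S(x)=\prod_{i\in S}(3x_i-1)/2$.

The functions $\theta_S$ are orthogonal, with mean zero and norm at most 1. We have $\theta_S=1$ where $I_S=1$, and $|\theta_S|\le1/2$ elsewhere.

The quantity (5) is at most $t-2q$. It therefore suffices to assume that $t\ge2q$ and that the strategy uses at most $t-2q$ plays, and to reach a contradiction. The inequality $t\ge2q$ implies
$$t\ge1/\sigma,\qquad\gamma m\ge20,\qquad L\le m,\qquad K\ge\sigma m/(8L).$$

*Part I: Positive counts can be imitated by negative counts.*

We claim that there are real numbers $c_j$, with $|c_j|<6$, such that every polynomial $p$ of degree less than $r$ satisfies
$$E\,p(\Pi_1)=\sum_{j=0}^{r-1}c_j\,E\,p(-\Pi_{\lambda_j}). \tag{6}$$
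In particular, $\sum_jc_j=1$.

Let $\bar p(\lambda)=E\,p(-\Pi_\lambda)$, and let $Y$ be a sum of $\Pi_1$ independent standard exponential variables. For the basis polynomial $p(z)=(-1)^dz(z+1)\cdots(z+d-1)$, we have $\bar p(\lambda)=\lambda^d$ and $E\,p(\Pi_1)=E(-Y)^d$. By linearity, $\bar p$ is always a polynomial of degree less than $r$, and $E\,p(\Pi_1)=E\,\bar p(-Y)$. So (6) holds with $c_j=E\,\ell_j(-Y)$, where the $\ell_j$ are the Lagrange basis polynomials for the nodes $\lambda_j$.

For $j\ge1$,
$$\prod_{\substack{1\le i<r\\ i\ne j}}\frac{i^2}{|i^2-j^2|}=\frac{2\,((r-1)!)^2}{(r-1-j)!\,(r-1+j)!}\le2.$$
Consequently, for all $j$ and all $z\ge0$,
$$|\ell_j(-z)|\le2\prod_{1\le i<r}\Big(1+\frac z{4i^2}\Big)\le2e^{z/2}.$$
Since $Ee^{Y/2}=E\,2^{\Pi_1}=e$, the claim follows.

*Part II: The hard distributions.*

Let the correct concept be $\{I_S=1\}$. An *atom* consists of an object $x$, a sign and an intensity $\lambda$. It is drawn according to the following densities with respect to $\nu$:

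- positive sign and intensity 1, with density $\eta I_S(x)$;
- negative sign and intensity $\lambda_j$, with density
$$\psi_j(x)=\frac1r-\Big(\frac1r-\eta c_j\Big)\theta_S(x)-\eta c_jI_S(x).$$

Since $0\le1/r-\eta c_j\le2/r$, each $\psi_j$ vanishes on the correct concept and is nonnegative elsewhere. The densities have total mass 1, and the sign of an atom is always its correct label.

Draw $K$ independent atoms. Construct $P$ by giving the object of each atom a mass equal to its intensity divided by $m$. This uses mass at most $KL/m\le\sigma/4$. Put the remaining mass on the negative object $\mathbf0=(0,\dots,0)$, which we call the filler.

In the training set, let $w_i$ be the number of draws of the $i$th atom, multiplied by its sign. Write $\omega=(x^{(i)},w_i)_{i\le K}$. The filler is drawn $m-\sum_i|w_i|$ times.

Let $\mathbb P_S$ be the law of $\omega$ when the counts are replaced by independent Poisson variables with the given intensities. Under $\mathbb P_S$ the $K$ pairs are independent. Multinomial counts are independent Poisson counts conditioned on their total, and $\Pr(\Pi_m=m)\ge1/(3\sqrt m)$. Hence every function $\Phi\ge0$ satisfies
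$$E_{\rm actual}\,\Phi(\omega)\le3\sqrt m\;\mathbb E_S\,\Phi(\omega). \tag{7}$$

Define also a reference law $\mathbb P_0$ with $K$ independent pairs. In each pair, $x\sim\nu$ and, independently, $w=-\Pi_{\lambda_j}$ with $j$ uniform. This law does not depend on $S$, and none of its weights is positive.

We need three properties of these laws. First, the bound $E\,\Pi_\lambda^d\le(\lambda+d)^d$ gives, under either law,
$$E|w|^d\le L^d\qquad(d\le r). \tag{8}$$

Second, let $h$ be any function on $X$ and let $d<r$. By (6), the terms containing $I_S$ cancel, leaving
$$\mathbb E_S[w^dh(x)]-\mathbb E_0[w^dh(x)]=-\langle\theta_S,h\rangle\sum_j\Big(\frac1r-\eta c_j\Big)E(-\Pi_{\lambda_j})^d.$$
The coefficients $1/r-\eta c_j$ are nonnegative and sum to $1-\eta$, so
$$\big|\mathbb E_S[w^dh(x)]-\mathbb E_0[w^dh(x)]\big|\le L^d\,|\langle\theta_S,h\rangle|. \tag{9}$$

Third, if the pairs are independent and each follows either law, then $\sum_i|w_i|$ is stochastically dominated by $\Pi_{\sigma m/4}$. Thus, for $m\ge m_0$,
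$$\Pr\Big(\sum_i|w_i|>\sigma m/2\Big)\le e^{-\sigma m/12}\le m^{-3}. \tag{10}$$

*Part III: A learner detects the positive examples.*

After the strategy has answered, play its answer $q$ times and the null concept $q$ times. *Accept* if the first average payoff exceeds the second by at least $\kappa\gamma/2$. Pad this test to exactly $t$ plays. We show that, for every $S$, it accepts with probability at least $1/4$ in the actual game.

The number of positive atoms is binomial with mean $\mu=K\eta3^{-k}\ge4\gamma m$. The number of positive training examples therefore has mean $\mu$ and variance at most $2\mu$. By Chebyshev's inequality, it is at least $2\gamma m$ except with probability $8/\mu\le1/10$.

The support of $P$ has at most $m$ objects, so $E\sum_x\hat P(x)^2/P(x)\le2$. Except with probability $1/10$, this sum is at most 20. In that case the Cauchy–Schwarz inequality gives $\hat P(U)\le\sqrt{20P(U)}$ for all sets $U$. Every classifier of error at most $\gamma^2/20$ then has training error at most $\gamma$.

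Thus, with probability at least $3/10$, the answer has training error at most $\gamma$ while the null concept has training error at least $2\gamma$. Their expected payoffs then differ by at least $\kappa\gamma$. By Hoeffding's inequality, the test then rejects with probability at most $e^{-q\kappa^2\gamma^2/8}\le m^{-2}$. This proves the claim.

*Part IV: The positive examples cannot be detected in $t$ plays.*

We show that the acceptance probability, averaged over $S$, is $O(m^{-1/2})$. It suffices to do so for each fixed value of the strategy's random seed.

Fix an integer $f\in[0,m]$, which will stand for the filler count. Call $\omega$ *tame* if $\sum_i|w_i|\le\sigma m$. For tame $\omega$ and a classifier $\phi$, put
$$\alpha_\omega(\phi)=\frac\kappa m\Big(\sum_iw_i\phi(x^{(i)})-f\phi(\mathbf0)\Big).$$
Then $|\alpha_\omega(\phi)|\le\kappa(1+\sigma)\le1-\sigma$.

Encode the payoffs as a transcript $b\in\{-1,1\}^t$. The $l$th classifier $\phi_l^b$ depends only on $b_1,\dots,b_{l-1}$. Hence
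$$\Lambda_b(\omega)=\prod_{l=1}^t\frac{1+b_l\,\alpha_\omega(\phi_l^b)}2$$
is a probability distribution on transcripts. It is the actual distribution when $f=m-\sum_i|w_i|$. Let $\mathrm{Acc}_f(\omega)$ be its acceptance probability for tame $\omega$, and zero otherwise. We shall prove that
$$\operatorname{avg}_S\,\mathbb E_S\,\mathrm{Acc}_f\le15m^{-2}. \tag{11}$$

Let $\tau=m^{-2r-3}$. Call $b$ *good for $S$* if
$$\Big|\Big\langle\theta_S,\prod_{l\in J}\phi_l^b\Big\rangle\Big|\le\tau\quad\text{for all }J\subseteq\{1,\dots,t\}\text{ with }|J|<r.$$
By Bessel's inequality, a given $b$ fails to be good for at most $t^r\tau^{-2}\le m^{6r+6}$ sets $S$. Since $\binom Nk\ge m^{7r}$ and $r\ge8$, these form at most a fraction $m^{-2}$ of all $k$-sets.

Let $G_S$ be the set of rejected transcripts that are good for $S$. Put $F_S(\omega)=\sum_{b\in G_S}\Lambda_b(\omega)$ for tame $\omega$, and $F_S(\omega)=0$ otherwise. Under $\mathbb P_0$ the null concept maximizes $\alpha_\omega$, so Hoeffding's inequality gives $\mathrm{Acc}_f\le m^{-2}$. Together with (10), this yields
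$$\operatorname{avg}_S\,\mathbb E_0F_S\ge1-3m^{-2}. \tag{12}$$

We now pass from $\mathbb P_0$ to $\mathbb P_S$ by changing the law of one pair $(x,w)$ at a time. Condition on the other pairs, denoted by $\omega'$, and suppose that their total absolute weight is at most $\sigma m/2$. Write $\alpha_l=\alpha_{\omega'}(\phi_l^b)$ and define the polynomial
$$H_x(z)=\sum_{b\in G_S}\prod_{l=1}^t\frac{1+b_l\big(\alpha_l+\kappa z\,\phi_l^b(x)/m\big)}2=\sum_dh_d(x)\,z^d.$$
Then $F_S(\omega)=H_x(w)$ whenever $|w|\le\sigma m/2$.

*Terms of degree below $r$.* Expanding the product gives
$$h_d(x)=\Big(\frac\kappa m\Big)^d\sum_{b\in G_S}\Lambda_b(\omega')\sum_{|J|=d}\ \prod_{l\in J}\frac{b_l\,\phi_l^b(x)}{1+b_l\alpha_l}.$$
The transcripts in this sum are good, the denominators are at least $\sigma$, and $t\le\sigma m^2$. Thus, for $d<r$,
$$|\langle\theta_S,h_d\rangle|\le\tau\Big(\frac t{\sigma m}\Big)^d\le\tau m^d.$$
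By (9), changing the law of $(x,w)$ changes the expectation of $\sum_{d<r}h_d(x)w^d$ by at most $\tau\sum_{d<r}(mL)^d\le m^{-3}$.

*The remainder.* For $c>0$ and complex $\zeta$, we have $|c+\zeta|\le c+\operatorname{Re}\zeta+|\zeta|^2/(2c)$. For real $\alpha$ with $|\alpha|\le1-\sigma$, it follows that
$$\frac{|1+\alpha+\zeta|+|1-\alpha-\zeta|}2\le1+\frac{|\zeta|^2}{2\sigma}.$$
Take absolute values in the definition of $H_x$, extend the sum to all transcripts, and sum over $b_t,b_{t-1},\dots,b_1$ in turn. This gives
$$|H_x(z)|\le\exp\Big(\frac{t|z|^2}{2\sigma m^2}\Big).$$
Put $\rho=m\sqrt{\sigma/t}$. Cauchy's estimate on the circle $|z|=\rho$ gives $|h_d(x)|\le2\rho^{-d}$ for every $d$. Our bounds on $t$ give $2Lm^{3/r}\le\rho\le\sigma m$. For every integer $w$, we then have
$$\Big|F_S(\omega)-\sum_{d<r}h_d(x)w^d\Big|\le5\Big(\frac{2|w|}\rho\Big)^r. \tag{13}$$
Indeed, if $|w|\le\rho/2$, then $F_S(\omega)=H_x(w)$, and the omitted terms sum to at most $4(|w|/\rho)^r$. If $|w|>\rho/2$, the left side is at most $1+2\sum_{d<r}(|w|/\rho)^d$, which is at most the right side. By (8), the right side of (13) has expectation at most $5m^{-3}$ under either law.

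The condition on $\omega'$ fails with probability at most $m^{-3}$, by (10). One replacement therefore changes $E\,F_S$ by at most $12m^{-3}$, and the $K\le m$ replacements change it by at most $12m^{-2}$. Since $\mathrm{Acc}_f+F_S\le1$, inequality (12) now gives (11).

For tame $\omega$, the actual acceptance probability is at most $\sum_{f=0}^m\mathrm{Acc}_f(\omega)$. By (7), (10) and (11), the acceptance probability in the actual game, averaged over $S$, is at most
$$3\sqrt m\,\big(m^{-3}+15(m+1)m^{-2}\big).$$
For $m\ge m_0$ this is less than $1/4$, contradicting Part III. ∎
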